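# NEAR FIRST-BEST DATA PROCUREMENT FOR LEAST SQUARES AT THE PRICE OF $O(d)$ SELLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer fitting a least-squares model in $d$ dimensions purchases datasets from sellers with public features and private costs. The existing truthful polynomial-time auction for this problem guarantees at most a $1-1/e$ share of the value, and its certified share vanishes as the sellers' leverage grows. How much welfare must the buyer give up?

We give a randomized mechanism that is truthful in expectation, runs in expected polynomial time, and buys from at most $k$ sellers. Against every set $T$ of at most $k$ sellers, its expected welfare loss is $O(d)$ times the larger of the highest cost in $T$ and the value of $T$ divided by $k$. It needs no prior or upper bound on costs, and no assumption on the sellers' leverage or rank. The buyer's own design must have full rank. If sellers have a flat prior and do not see the buyer's labels, truthful label delivery is also optimal. Unless NP = RP, the loss is optimal up to a constant factor, even when costs are public.

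## 1 INTRODUCTION

A principal who trains a regression model often buys its data from many holders, each of whom privately knows her cost. Anonymous (2027), building on Lu et al. (2024), models this as a reverse auction. The value $v(S)$ of a set of sellers is the drop in least-squares test error, which can be computed from the features before any label is seen.

Their mechanism, GRADES, is truthful and guarantees welfare $(1-e^{-\gamma})v(T)-c(T)$ against every feasible set $T$. Here $c(T)$ is the cost of $T$ and $\gamma$ is the submodularity ratio of $v$. The coefficient never exceeds $1-1/e$. The certified bound on $\gamma$ is $1/(1+h_{\max})$, where $h_{\max}$ is the largest leverage of a seller relative to the principal's own data. So the guarantee is weakest when the principal most needs data. Can a truthful, efficient buyer come close to the optimal welfare itself?

If datasets were divisible, she could reach it: the value would be concave, and the VCG mechanism would be efficient. Three obstacles separate this observation from an auction for whole datasets.

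- **Indivisibility.** A concave relaxation may take a tiny fraction of a very informative dataset, and collect most of its value for almost none of its cost.
- **Rounding changes incentives.** Rounding methods for experimental design give extra probability to sellers with high leverage. The extra amount depends on the bids, so the winning probabilities do not inherit monotonicity.
- **Unknown price scale.** Rounding loses about $d$ times the highest admitted cost, so expensive sellers must be screened out. The right reserve price depends on the bids, and sellers could manipulate it.

**Our results.** We propose *Leverage-Aware Data Design with Exponential Reserves* (LADDER). For least squares with public features and capacity $k$, it is truthful in expectation and runs in expected polynomial time. For every nonempty $T$ with $|T|\le k$,

$$\mathbb E[v(S)-c(S)]\ \ge\ v(T)-c(T)-O(d)\cdot\max\Big\{\max_{i\in T}c_i,\ \frac{v(T)}k\Big\}$$

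(Theorem 2.2). The loss does not depend on leverage, the number of sellers, the sizes of their datasets, or any cost outside $T$. Neither term can be improved by more than a constant factor unless NP = RP (Theorem 2.3). In this sense, truthfulness costs only a constant factor more than computation already does.

For example, suppose there is no capacity and the optimum buys from $n$ sellers whose costs are within a constant factor of each other. Then the expected excess risk plus cost is within a factor $1+O(d/n)$ of optimal. The $1-1/e$ hardness of Anonymous (2027) uses instances with $k\le d$, and our result shows that it does not persist when $k\gg d$.

The guarantee is informative when many more than $d$ sellers are bought. Its constant is large, and GRADES, which is deterministic and faster, can have the better bound in small markets. Like GRADES, we do not bound total payments.

### RELATED WORK

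**Procurement mechanisms.** Deng et al. (2025) turn the distorted greedy algorithm of Harshaw et al. (2019) into a truthful auction for submodular values, and GRADES builds on this. Horel et al. (2014) give an approximately truthful budget-feasible mechanism for D-optimal design. Hu et al. (2026) study sellers with a private scalar quality. Our label bonus is a quadratic score in the style of Cai et al. (2015).

**Rounding experimental designs.** The closest results concern single records and have no incentive constraints. Extending Nikolov et al. (2019), Dereziński et al. (2020) sample a set whose expected inverse information matrix is at most the fractional one, using at most $d$ extra records on average. Our Lemma C.1 is a sequential analogue for datasets of any rank. Under a hard capacity their relative error is $O(d/k+\sqrt{\log(k/d)/k})$. Lau & Zhou (2020) dominate the fractional information matrix at $1+O(\epsilon)$ times the fractional cost plus $O(d\max_ic_i/\epsilon)$. These methods do not preserve the fractional marginals exactly, which is what our incentive argument needs.

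**From relaxations to mechanisms.** We obtain exact marginals by the decomposition method of Carr & Vempala (2002) and Lavi & Swamy (2011). Controlling leverage through a log-determinant goes back to Kiefer & Wolfowitz (1960). Taking the best of several monotone rules can break monotonicity (Mu'alem & Nisan, 2008). Our remedy is related to the exponential mechanism (Huang & Kannan, 2012) and to multi-scale learning (Bubeck et al., 2017).

## 2 DATA PROCUREMENT FOR ORDINARY LEAST SQUARES

### 2.1 THE PROCUREMENT GAME

We use the game of Anonymous (2027). Seller $i\in[N]$ has public features $X_i\in\mathbb R^{n_i\times d}$, labels $y_i$, and a private cost $c_i>0$. The principal has data $(X_0,y_0)$ with $X_0$ of rank $d$, a test design $X^{\rm test}$ with $m$ rows, and a capacity $k\in\mathbb N\cup\{\infty\}$. We read $1/\infty$ as $0$. The features, the noise variance and the bids are rational.

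1. **Report.** Each seller bids $\hat c_i>0$.
2. **Allocate.** The mechanism draws a set $S$ with $|S|\le k$.
3. **Deliver and pay.** Each winner observes $y_i$, delivers $\hat y_i$, incurs $c_i$, and receives $p_i$. Losers have utility zero.

**Definition 2.1 (Value and welfare).** *Labels follow $y=x^\top\theta+\epsilon$ with independent $N(0,\sigma^2)$ noise, and costs are independent of $\theta$ and the noise. Let $M_i=X_i^\top X_i$ and $A=\frac{\sigma^2}{m}(X^{\rm test})^\top X^{\rm test}$. For $z\in[0,1]^N$, set*

$$I(z)=M_0+\sum_{i=1}^Nz_iM_i,\qquad R(z)=\operatorname{tr}\big(AI(z)^{-1}\big),\qquad v(z)=R(0)-R(z).$$

*We identify sets with their indicator vectors and write $|z|=\sum_iz_i$. The welfare is $W(S)=v(S)-\sum_{i\in S}c_i$.*

Thus $R(S)$ is the excess test risk of least squares on the pooled data. We use two solution concepts.

1. **Cost incentive.** For every profile of the other bids, a seller who delivers truthfully maximizes her expected utility by bidding $c_i$, and this utility is nonnegative. The expectation is over the labels and the mechanism's coins.
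2. **Label incentive.** Delivering $\hat y_i=y_i$ maximizes a winner's expected payment given $y_i$, whatever the others deliver.

**Gain and leverage.** We write

$$g_i(z)=\operatorname{tr}\big(AI(z)^{-1}M_iI(z)^{-1}\big),\qquad h_i(z)=\operatorname{tr}\big(I(z)^{-1}M_i\big).$$

These are the partial derivatives of $v$ and of $\ln\det I$ in $z_i$.

### 2.2 THE LADDER MECHANISM

A *reserve* is a number $\lambda=2^j$ with $j\in\mathbb Z$. For a set $V$ of sellers, let

$$\Gamma(u)=50\ln\det I(u)-|u|,\qquad \Gamma^*(V)=\max_{0\le u\le \mathbf 1_V}\Gamma(u).$$

Let $f_\lambda(t)=t$ for $t\le k\lambda$, and $f_\lambda(t)=k\lambda\big(1+\ln\frac t{k\lambda}\big)$ otherwise. This function is concave and increasing, and $f_\lambda(t)\le t$. With $k'=k-16d$, define the concave program

$$G_\lambda(V)=\max_{\substack{0\le u\le z\le \mathbf 1_V\\ |z|\le k'}}\ f_\lambda(v(z))-\hat c\cdot z-\frac{\lambda}{2N}\|z\|_2^2-\lambda\big(\Gamma^*(V)-\Gamma(u)\big).\tag{1}$$

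The quadratic term makes the optimal $z$ unique. The last term subsidizes a small part $u$ of the design that lowers leverage.

> **The LADDER Mechanism.** If $k<2000d$, buy nothing. Otherwise:
>
> 1. **Report.** Collect the bids and let $V_\lambda=\{i:\hat c_i\le\lambda\}$.
>
> 2. **Allocate.** Let $z^\lambda$ be optimal in (1) for $V=V_\lambda$. With independent unit exponentials $\mathcal E_\lambda$, give each reserve the score
> $$s_\lambda=G_\lambda(V_\lambda)-3200d\lambda-7\lambda\mathcal E_\lambda .$$
> If no score is positive, buy nothing. Otherwise take the reserve with the highest score, and draw $S$ with $\Pr[i\in S]=z_i^\lambda$ by Corollary 3.3.
>
> 3. **Deliver and pay.** Winner $i$ receives $p_i=\tau_i+b_i$, where
> $$\tau_i=\hat c_i+(R(0)-\hat c_i)\chi_i\nu_i,\qquad b_i=\sigma^2\big(\operatorname{rank}X_i+h_i(0)\big)-\|P_i\hat y_i-X_i\check\theta_0\|^2 .$$
> Here $\chi_i$ indicates that she wins a fresh run of Step 2 with her bid drawn uniformly from $[\hat c_i,R(0)]$. The variable $\nu_i$ counts further fresh runs on $\hat c$, up to and including her first win. The matrix $P_i$ projects orthogonally onto the column space of $X_i$, and $\check\theta_0$ is the least-squares fit on $(X_0,y_0)$.

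Since $G_\lambda(\emptyset)=0$ and $G_\lambda\le R(0)$, only reserves between $\min_i\hat c_i$ and $R(0)$ can have a positive score.

**Theorem 2.2 (Cost incentive and welfare).** *In the model of Section 2.1, LADDER always selects at most $k$ sellers, satisfies the cost incentive, and runs in expected time polynomial in the input length. Under truthful reports, $\mathbb E[W(S)]\ge0$, and every nonempty $T$ with $|T|\le k$ satisfies*

$$\mathbb E[W(S)]\ \ge\ W(T)-Cd\cdot\max\Big\{\max_{i\in T}c_i,\ \frac{v(T)}k\Big\},\tag{2}$$

*where $C=7000$.*

We have not optimized $C$. The next result shows that it cannot be made arbitrarily small, whichever term attains the maximum.

**Theorem 2.3 (Hardness).** *There is a constant $\epsilon_0>0$ such that, unless NP = RP, no expected polynomial-time algorithm that respects the capacity satisfies (2) with $C=\epsilon_0$, even given the true costs. This holds for single-record sellers in each of two regimes:*

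1. *$k=\infty$ and all costs equal $2$;*
2. *$k=d^a$, for any fixed integer $a\ge1$, and all costs equal $1/k$.*

The label incentive needs a belief about $\theta$. As in Anonymous (2027), we take the flat prior, so that given $y_i$, seller $i$ believes $X_i\theta\sim N(P_iy_i,\sigma^2P_i)$.

**Theorem 2.4 (Label incentive).** *Suppose sellers have the flat prior and do not observe $y_0$. Then*

$$\mathbb E[b_i\mid y_i]=-\|P_i(\hat y_i-y_i)\|^2 .$$

*Hence LADDER satisfies the label incentive, and any misreport that changes the least-squares fit is strictly worse. For every fixed profile of the other bids, no joint deviation in cost and labels is profitable.*

## 3 FROM FRACTIONAL DESIGNS TO TRUTHFUL ALLOCATIONS

This section states one result for each obstacle. Proofs are in Appendix C. Statements about (1) assume $k\ge2000d$.

### 3.1 THE LEVERAGE SUBSIDY

At the optimum of (1), every admitted seller with high leverage is bought in full.

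**Lemma 3.1.** *Let $z$ be optimal in (1) for $V=V_\lambda$, and let $\bar\lambda=\max\{\lambda,v(z)/k\}$.*

1. *If $i\in V$ and $z_i<1$, then $h_i(z)\le1/10$ and $g_i(z)\le5\bar\lambda$.*
2. *If $i\in V$ and $z_i<1$, then $G_\lambda(V\setminus\{i\})\ge G_\lambda(V)-7\lambda z_i$.*
3. *If $T\subseteq V$, $|T|\le k$ and $v(T)\le k\lambda$, then $G_\lambda(V)\ge v(T)-\sum_{i\in T}\hat c_i-117d\lambda$.*

### 3.2 ROUNDING WITH EXACT MARGINALS

The next theorem measures leverage at the fractional design. The matrix $M_0$ may be arbitrarily small, so even a rare failure to cover one direction could be arbitrarily costly.

**Theorem 3.2 (Rounding).** *Let $z\in[0,1]^N$ and $\Lambda>0$ be rational. Suppose that $h_i(z)\le1/8$ and $g_i(z)\le\Lambda$ whenever $0<z_i<1$. In expected polynomial time one can draw a set $S$ such that*

$$\Pr[i\in S]=z_i\ \text{ for all } i,\qquad |S|\le|z|+15d\ \text{ always},\qquad \mathbb E[v(S)]\ge v(z)-129d\Lambda .$$

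**Corollary 3.3.** *In expected polynomial time one can draw $S$ with $|S|\le k$, marginals exactly $z^\lambda$, and*

$$\mathbb E\Big[v(S)-\sum_{i\in S}\hat c_i\Big]\ge G_\lambda(V_\lambda)-3200d\lambda .$$

### 3.3 CHOOSING THE RESERVE

A seller who raises her bid past $\lambda$ leaves $V_\lambda$. This may push the mechanism to a higher reserve where she does better. By Lemma 3.1, the drop she causes in the score is at most proportional to the allocation she gives up, unless she was bought in full. The noise is calibrated so that the trade never helps her.

**Lemma 3.4 (Monotonicity).** *Fix the other bids. The probability $a_i(t)$ that seller $i$ wins with bid $t$ is non-increasing in $t$.*

## A PRELIMINARIES

### A.1 MATRIX INEQUALITIES

The functions $v$ and $\ln\det I$ are concave and non-decreasing, and each $h_i$ is non-increasing. We also have

$$\sum_iz_ih_i(z)\le d,\qquad \sum_iz_ig_i(z)\le v(z),\qquad M_i\preceq h_i(z)I(z).\tag{3}$$

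The first sum equals $d-\operatorname{tr}(I(z)^{-1}M_0)$. The second bound is concavity together with $v(0)=0$. The third holds because the largest eigenvalue of a positive semidefinite matrix is at most its trace.

**Lemma A.1 (Deletion).** *If $0\le w\le z$ and $I(w)\succeq sI(z)$ with $s>0$, then*

$$v(z)-v(w)\le\frac1s\sum_i(z_i-w_i)g_i(z),\qquad \ln\frac{\det I(z)}{\det I(w)}\le\frac1s\sum_i(z_i-w_i)h_i(z).$$

*Proof.* The matrix $I(z)^{-1/2}(I(z)-I(w))I(z)^{-1/2}$ has its eigenvalues in $[0,1-s]$. On this interval, $(1-t)^{-1}\le1+t/s$ and $-\ln(1-t)\le t/s$. Apply these bounds to the matrix. Take the trace of the first against $I(z)^{-1/2}AI(z)^{-1/2}$, and the plain trace of the second. ∎

### A.2 COMPUTATION

We use two consequences of the ellipsoid method (Grötschel et al., 1988, Chapters 4 and 6).

- **(E1)** Consider a concave function on an explicit rational polytope, with Lipschitz constant $2^{\rm poly}$, that can be evaluated to $b$ bits in polynomial time. A rational feasible point within $2^{-b}$ of the maximum value can be found in time polynomial in $b$ and the input length.
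- **(E2)** Consider a system of rational linear inequalities of polynomial bit length, with an oracle that returns a violated inequality for every query point. In polynomial time and with polynomially many queries, one can collect inequalities that already have no common solution.

By (E1), $G_\lambda$ can be computed to $b$ bits in polynomial time. So can $z^\lambda$, because (1) is $\lambda/N$-strongly concave in $z$.

These numbers may be irrational, so we sample lazily, as in Dughmi et al. (2011). They enter the mechanism only through polynomially many comparisons, each involving an independent uniform or exponential variable with density at most $2^{\rm poly}$. We compute more bits until the comparison is decided. It remains undecided at accuracy $2^{-b}$ with probability at most $2^{{\rm poly}-b}$. The outcome therefore has exactly the specified distribution, in expected polynomial time.

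## B PROOFS AND DETAILS FOR SECTION 2

### B.1 PROOF OF THEOREM 2.2

If $k<2000d$, the right side of (2) is at most zero, and buying nothing suffices. Assume $k\ge2000d$. Corollary 3.3 gives $|S|\le k$.

*Welfare.* Condition on the exponentials. By Corollary 3.3, the expected welfare is at least $\max\{0,\sup_\lambda s_\lambda\}$. Given $T$, let $\lambda$ be the smallest reserve that is at least $\max\{\max_{i\in T}c_i,v(T)/k\}$. Then $\lambda$ is at most twice this maximum. Lemma 3.1(3) gives

$$\mathbb E[W(S)]\ge\mathbb E[s_\lambda]\ge W(T)-(117+3200+7)d\lambda ,$$

which proves (2).

*Cost incentive.* Under truthful delivery, $P_iy_i-X_i\check\theta_0$ has mean zero and covariance $\sigma^2(P_i+X_iM_0^{-1}X_i^\top)$ for every $\theta$. Hence $\mathbb E[b_i]=0$.

The payment $\tau_i$ is the sampling implementation of Archer et al. (2003). We have $a_i(t)=0$ for $t>R(0)$, and $\mathbb E[\nu_i]=1/a_i(\hat c_i)$ when $a_i(\hat c_i)>0$. By independence, the expected payment at bid $t$ is

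$$t\,a_i(t)+\int_t^\infty a_i(r)\,dr .$$

If $a_i(t)=0$, the formula still holds by Lemma 3.4. This is the payment of Myerson (1981) and Archer & Tardos (2001). By Lemma 3.4, her expected utility satisfies

$$(t-c_i)a_i(t)+\int_t^\infty a_i\ \le\ \int_{c_i}^\infty a_i ,$$

with equality at $t=c_i$. The right side is nonnegative.

*Running time.* There are polynomially many relevant reserves, so Section A.2 and Corollary 3.3 cover Step 2. A rerun needs only the chosen reserve and one coin of bias $z_i^\lambda$. The uniform bid in $\chi_i$ can also be revealed lazily, since between consecutive reserves $G_\lambda$ and $z^\lambda$ are $2^{\rm poly}$-Lipschitz in that bid. Finally, $\nu_i$ is computed only if $i$ wins, so it uses at most one rerun in expectation. Wald's identity bounds the total expected time. ∎

### B.2 PROOF OF THEOREM 2.3

We adapt the coverage embedding of Anonymous (2027) to a problem whose gap is linear in $d$.

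**Lemma B.1 (Petrank, 1994).** *There is $\delta\in(0,1)$ for which the following is NP-hard. Given a three-dimensional matching instance on $3n$ elements, distinguish whether it has a matching of size $n$ or every matching has size at most $(1-\delta)n$.*

Fix $0<\eta\le\delta/20$ with $\sqrt\eta$ rational, and let $\epsilon_0=\delta/60$.

*Regime 1.* Let $d=3n$. For each triple, create a seller whose single row is the indicator of that triple. Let $X_0=\sqrt\eta\,\mathbb I_d$. The test rows are $\mathbf 1^\top$ and the rows of $\sqrt\eta\,\mathbb I_d$, and $\sigma^2=\eta m$. Then

$$v(S)=\mathbf 1^\top B_S\mathbf 1+\eta\operatorname{tr}B_S,\qquad B_S=\mathbb I_d-\eta I(S)^{-1}.$$

The matrix $B_S$ lies between $0$ and the coordinate projection onto the elements covered by $S$.

Let $\kappa(S)$ be the size of a greedily chosen maximal matching among the triples of $S$. Every other triple of $S$ meets this matching, so $S$ covers at most $2|S|+\kappa(S)$ elements. Thus

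$$v(S)\le2|S|+\kappa(S)+3\eta n.\tag{4}$$

A perfect matching $T$ has $B_T=\sum_{i\in T}M_i/(3+\eta)$. Hence $v(T)\ge9n/(3+\eta)\ge(3-\eta)n$ and $W(T)\ge(1-\eta)n$. If such a $T$ exists, (2) with $C=\epsilon_0$ and (4) give

$$\mathbb E[n-\kappa(S)]\le(4\eta+6\epsilon_0)n\le\delta n/2 .$$

*Regime 2.* Add one coordinate, so that $d=3n+1$, and let $k=d^a$. Add the row $ke_d^\top$ to $X_0$. Add two test rows $k^2\eta^{-1/2}e_d^\top$, keeping $\sigma^2=\eta m$. Finally, add $k$ filler sellers with row $e_d^\top$.

Any $j\le k$ fillers contribute value $2jk^2/(k^2+j)$, which lies in $[2j-2,2j]$. By (4), every feasible $S$ therefore satisfies

$$W(S)\le v(S)\le2k+\kappa(S)+3\eta n\le3k .$$

A perfect matching together with $k-n$ fillers has welfare at least $2k+(1-\eta)n-3$. If one exists, (2) with $C=\epsilon_0$ gives, for large $n$,

$$\mathbb E[n-\kappa(S)]\le(4\eta+12\epsilon_0)n+3\le\delta n/2 .$$

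*Gap.* In either regime, if a perfect matching exists, Markov's inequality yields a matching larger than $(1-\delta)n$ with probability at least $1/2$. Stop the algorithm at four times its expected time bound, and repeat a constant number of times. This solves the problem of Lemma B.1 with one-sided error. ∎

### B.3 PROOF OF THEOREM 2.4

Write

$$P_i\hat y_i-X_i\check\theta_0=P_i(\hat y_i-y_i)+(P_iy_i-X_i\theta)-X_i(\check\theta_0-\theta).$$

Given $y_i$, the last two terms are independent and centered. Their expected squared norms are $\sigma^2\operatorname{rank}X_i$ and $\sigma^2h_i(0)$. This gives the formula.

The expected bonus vanishes only if $X_i^\top\hat y_i=X_i^\top y_i$, and then the fit is unchanged. The allocation and $\tau_i$ do not depend on the labels. So at any bid, false labels cannot increase expected utility, and the cost incentive excludes joint deviations. ∎

## C DETAILS FOR SECTION 3

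### C.1 PROOF OF LEMMA 3.1

Let $(u,z)$ be optimal in (1), and let $\alpha=f_\lambda'(v(z))=\lambda/\bar\lambda$.

*Part 1.* Since $z_i<1$, the direction $(e_i,e_i)-(u,z)/k'$ is feasible. Because $\hat c_i\le\lambda$, the derivative of the objective along $(e_i,e_i)$ is at least

$$\alpha g_i(z)+50\lambda h_i(u)-3\lambda .$$

For finite $k$, (3) bounds the derivative along $(u,z)$ by

$$\alpha v(z)+50\lambda d\le\lambda(k+50d)\le2\lambda k' .$$

For $k=\infty$, this part of the direction is absent. In both cases optimality gives

$$\alpha g_i(z)+50\lambda h_i(u)\le5\lambda.\tag{5}$$

Both claims follow, since $h_i(z)\le h_i(u)$.

*Part 2.* Set coordinate $i$ to zero in $u$ and in $z$. The resulting pair is feasible for $V\setminus\{i\}$. By (3) and (5), Lemma A.1 applies to both vectors with $s=9/10$. So $\ln\det I(u)$ falls by at most $\frac{10}9z_ih_i(u)$, and $v(z)$ falls by some

$$\Delta\le\tfrac{10}9z_ig_i(z)\le6\bar\lambda .$$

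The slope of $f_\lambda$ on $[v(z)-\Delta,v(z)]$ is at most $\frac{10}9\alpha$. Indeed, it equals $1=\alpha$ if $v(z)\le k\lambda$, and otherwise $\Delta\le6v(z)/k\le v(z)/10$.

All the remaining terms of (1) weakly improve, including $-\lambda\Gamma^*(V)$. By (5), the objective falls by at most $\frac{100}{81}\cdot5\lambda z_i\le7\lambda z_i$.

*Part 3.* Let $u^*$ attain $\Gamma^*(V)$. Shrinking $u^*$ cannot increase $\Gamma$, so

$$|u^*|\le50\sum_iu_i^*h_i(u^*)\le50d .$$

Let $z'$ be the coordinatewise maximum of $u^*$ and $(1-66d/k)\mathbf 1_T$. Then $|z'|\le k'$, so $(u^*,z')$ is feasible. By concavity, monotonicity and $v(T)\le k\lambda$,

$$f_\lambda(v(z'))\ge(1-66d/k)v(T)\ge v(T)-66d\lambda .$$

Also $\hat c\cdot z'\le\sum_{i\in T}\hat c_i+50d\lambda$. The quadratic term is at most $\lambda/2$, and the last term of (1) is zero. Summing proves the claim. ∎

### C.2 PROOF OF THEOREM 3.2

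We first round with no loss in value but with inflated marginals.

**Lemma C.1 (Sequential rounding).** *Let $w\in[0,1]^N$ and $J\subseteq[N]$. Start from $\xi=w$ and visit each $i\in J$ in turn. Set $\xi_i=1$ with probability $\rho_i=\min\{1,w_i(1+h_i(\xi))\}$, computed at the current $\xi$, and set $\xi_i=0$ otherwise. The output satisfies*

$$\mathbb E[R(\xi)]\le R(w),\qquad 0\le\mathbb E[\xi_i]-w_i\le w_ih_i(w),\qquad \mathbb E\big||\xi|-|w|\big|\le d+\tfrac12\sqrt{|J|}.$$

*Proof.* Consider the step for $i$, and let $B=I(\xi)-w_iM_i\succ0$. We claim that

$$\rho_i(B+M_i)^{-1}+(1-\rho_i)B^{-1}\preceq(B+w_iM_i)^{-1}.$$

Conjugate by $B^{1/2}$. It suffices that every eigenvalue $\omega$ of $B^{-1/2}M_iB^{-1/2}$ satisfies

$$\frac{\rho_i}{1+\omega}+1-\rho_i\le\frac1{1+w_i\omega}.$$

This holds whenever $\rho_i\ge w_i(1+\omega)/(1+w_i\omega)$. That threshold is at most $1$. It is also at most

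$$w_i\Big(1+\frac\omega{1+w_i\omega}\Big)\le w_i(1+h_i(\xi)),$$

because $h_i(\xi)$ is the sum of $\omega/(1+w_i\omega)$ over all the eigenvalues. This proves the claim.

Hence $\mathbb E[I(\xi)^{-1}]\preceq I(w)^{-1}$ after every step. Taking traces against $A$ and $M_i$, and using $\rho_i\ge w_i$, gives the first two bounds. For the third, write

$$|\xi|-|w|=\sum_{i\in J}(\xi_i-\rho_i)+\sum_{i\in J}(\rho_i-w_i).$$

The first sum is a martingale with variance at most $|J|/4$. The second is nonnegative, with mean at most $d$ by (3). ∎

Now let $z$ and $\Lambda$ be as in Theorem 3.2, and let $F=\{i:0<z_i<1\}$. We may assume $F\neq\emptyset$. Let $\mathcal S$ be the family of sets that agree with $z$ outside $F$ and have size at most $|z|+15d$.

**Lemma C.2 (Arbitrary prices).** *For $\pi\in\mathbb Q^N$, let $\Phi(x)=R(x)+\pi\cdot x$. In expected polynomial time one can find $S\in\mathcal S$ with $\Phi(S)\le\Phi(z)+128d\Lambda$.*

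*Proof.* Let $L=32\Lambda$ and $J=\{i\in F:\pi_i>L\}$.

*Step 1: expensive sellers.* We find a vector $\xi$ that is integral on $J$, equals $z$ elsewhere, and satisfies

$$\Phi(\xi)\le\Phi(z),\qquad|\xi|\le|z|.\tag{6}$$

If $J=\emptyset$, take $\xi=z$. Otherwise let $Z=\sum_{i\in J}z_i$ and $\Pi=\sum_{i\in J}\pi_iz_i\ge32\Lambda Z$.

Obtain $w$ from $z$ by dividing the coordinates in $J$ by $8$. Then $I(w)\succeq I(z)/8$, so $h_i(w)\le1$ on $J$. Lemma A.1 gives $R(w)-R(z)\le7\Lambda Z\le\Pi/4$.

Apply Lemma C.1 to $w$ and $J$, so that $\mathbb E[\xi_i]\le z_i/4$ on $J$. The variable

$$Y=R(\xi)-R(z)+\sum_{i\in J}\pi_i\xi_i+\frac\Pi Z\sum_{i\in J}\xi_i$$

then has mean at most $3\Pi/4$. By convexity of $R$ and $0\le g_i(z)\le\pi_i$ on $J$,

$$R(\xi)-R(z)\ge-\sum_{i\in J}g_i(z)(\xi_i-z_i)\ge-\sum_{i\in J}\pi_i\xi_i .$$

So $Y\ge\frac\Pi Z\sum_{i\in J}\xi_i\ge0$. By Markov's inequality, $Y\le\Pi$ with probability at least $1/4$. This event implies both parts of (6), and we repeat until it occurs.

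*Step 2: the remaining sellers.* Let $\mathcal B$ consist of the points of $[0,1]^N$ that agree with $\xi$ outside $F\setminus J$. Put $K=|z|+9d$ and $\eta=Ld/4$.

Consider minimizing $\Phi$ over $\mathcal B$ subject to $|x|\le K$. The point $\xi$ has slack at least $9d$, so strong duality holds with a multiplier at most $2^{\rm poly}$. Apply (E1) to this program and to its one-dimensional dual. We obtain a rational $x^*\in\mathcal B$ with $|x^*|\le K$ and a rational $\mu\ge0$ such that

$$D(x):=\Phi(x)+\mu(|x|-K)-\Phi(x^*)+\eta\ \ge\ 0\qquad\text{for all }x\in\mathcal B .$$

Taking $x=\xi$ and $x=x^*$ gives

$$\Phi(x^*)\le\Phi(z)-9d\mu+\eta,\qquad\mu(K-|x^*|)\le\eta.\tag{7}$$

Replace $x^*$ by a vertex of the polytope

$$\{x\in\mathcal B:\ I(x)=I(x^*),\ |x|=|x^*|,\ \pi\cdot x=\pi\cdot x^*\}.$$

This changes neither $D$ nor (7), and leaves at most $\binom{d+1}2+2\le4d^2$ fractional coordinates. Round these coordinates by Lemma C.1 to get $S$. Each has price at most $L$, so the lemma and (3) give

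$$\mathbb E[D(S)]\le(L+\mu)d+\eta,\qquad\mathbb E\big||S|-|x^*|\big|\le2d .$$

Both variables are nonnegative. With probability at least $1/3$, each is therefore at most three times its bound. In that event $|S|\le K+6d$, so $S\in\mathcal S$. By (7),

$$\begin{aligned}\Phi(S)&=D(S)+\Phi(x^*)-\eta+\mu(K-|S|)\\&\le D(S)+\Phi(x^*)+6d\mu\\&\le\Phi(z)+3Ld+4\eta\ =\ \Phi(z)+128d\Lambda .\end{aligned}$$

We repeat until the event occurs. ∎

*Proof of Theorem 3.2.* Consider the following system in the unknown $\pi$:

$$R(S)+\pi\cdot(\mathbf 1_S-z)\ \ge\ R(z)+129d\Lambda\qquad(S\in\mathcal S).$$

Lemma C.2 returns a violated inequality for every $\pi$. By (E2), we obtain a family $\mathcal S'\subseteq\mathcal S$ of polynomial size whose inequalities have no common solution. Hence

$$\sup_\pi\ \min_{S\in\mathcal S'}\big[R(S)+\pi\cdot(\mathbf 1_S-z)\big]\le R(z)+129d\Lambda .$$

The left side is the dual of the linear program that minimizes $\mathbb E[R(S)]$ over distributions on $\mathcal S'$ with marginals $z$. By duality, that program is feasible, with value at most $R(z)+129d\Lambda$. Solve it exactly and sample from the solution. ∎

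### C.3 PROOF OF COROLLARY 3.3

Write $z=z^\lambda$. Choose an inverse power of two $\delta\le1/N$ with the following property. Moving a point of $[0,1]^N$ by at most $\delta$ in each coordinate changes every $h_i$ by at most $1/40$, and changes $v$ and every $g_i$ by at most $\lambda$. Polynomially many bits suffice, because $I(\cdot)^{-1}\preceq M_0^{-1}$ bounds the derivatives.

Let $\tilde z_i=\delta\lfloor z_i/\delta+U_i\rfloor$, with $U_i$ uniform on $[0,1)$ and sampled as in Section A.2. Then $\tilde z$ is rational, $\mathbb E[\tilde z]=z$, and integral coordinates are unchanged.

By Lemma 3.1(1), the fractional coordinates of $\tilde z$ satisfy $h_i(\tilde z)\le1/8$ and $g_i(\tilde z)\le6\bar\lambda$. Apply Theorem 3.2 to $\tilde z$, with $\Lambda$ the maximum of $\lambda$ and these gains. The marginals are exactly $z$, and $|S|\le k'+1+15d\le k$. Moreover,

$$\mathbb E[v(S)]\ge v(z)-\lambda-774d\bar\lambda\ge v(z)-800d\bar\lambda .$$

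We claim that the right side is at least $f_\lambda(v(z))-3200d\lambda$. If $v(z)\le4k\lambda$, this follows from $\bar\lambda\le4\lambda$. Otherwise let $t=v(z)/(k\lambda)>4$. Since $t-1-\ln t\ge0.4t$ and $k\ge2000d$,

$$v(z)-f_\lambda(v(z))=k\lambda(t-1-\ln t)\ge0.4\,v(z)\ge800d\bar\lambda .$$

Finally, $f_\lambda(v(z))-\hat c\cdot z\ge G_\lambda(V_\lambda)$, because the other two terms of (1) are nonpositive. ∎

### C.4 PROOF OF LEMMA 3.4

Fix a reserve $\lambda$. For $t\in[\lambda,2\lambda]$, let $\tilde a(t)$ be seller $i$'s winning probability when she bids $t$ but is admitted only at reserves of at least $2\lambda$. Then $\tilde a=a_i$ on $(\lambda,2\lambda]$. It suffices to show that $\tilde a$ is non-increasing and that $\tilde a(\lambda)\le a_i(\lambda)$.

*Between reserves.* Fix the exponentials, and treat buying nothing as an option with score $0$ and $z=0$. The chosen reserve and pair $(u,z)$ maximize a function of the form $\psi-tz_i$, where neither $\psi$ nor the set of options depends on $t$. Let $z$ and $z'$ be chosen at $t<t'$. Adding the two optimality inequalities gives $(t'-t)(z_i-z_i')\ge0$. Rounding preserves marginals, so $\tilde a$ is non-increasing.

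*Crossing a reserve.* Compare the two runs that define $a_i(\lambda)$ and $\tilde a(\lambda)$. They differ only in that the second removes $i$ from $V_\lambda$. Condition on the exponentials of all reserves up to $\lambda$. Let $r$ and $\tilde r$ be the maximum of $0$ and the scores of those reserves, in the first and second run respectively.

The higher reserves are the same in both runs. Let $Y$ be their best score, and let $\zeta^+\in[0,1]$ be seller $i$'s coordinate at the reserve attaining it. Put $H(t)=\Pr[Y\le t]$. For $t\ge0$,

$$H(t)=\prod_{\lambda'>\lambda}\exp\Big(-\frac{\big(G_{\lambda'}(V_{\lambda'})-3200d\lambda'-t\big)_+}{7\lambda'}\Big).$$

So $\ln H$ is Lipschitz with constant $\sum_{\lambda'>\lambda}1/(7\lambda')=1/(7\lambda)$.

In the second run she can win only at a higher reserve, and she does so with probability $\mathbb E[\zeta^+\mathbf 1\{Y>\tilde r\}]$. If $\tilde r\ge r$, this is at most her probability in the first run.

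Suppose $\tilde r<r$. Then reserve $\lambda$ attains $r$. With $\zeta=z_i^\lambda$, she wins the first run with probability $\zeta H(r)+\mathbb E[\zeta^+\mathbf 1\{Y>r\}]$. The second probability exceeds the first by at most

$$(1-\zeta)H(r)-H(\tilde r).$$

If $\zeta=1$, this is nonpositive. If $\zeta<1$, Lemma 3.1(2) gives $r-\tilde r\le7\lambda\zeta$, and hence

$$H(\tilde r)\ge e^{-\zeta}H(r)\ge(1-\zeta)H(r).$$

Averaging over the conditioned exponentials gives $\tilde a(\lambda)\le a_i(\lambda)$. ∎
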